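# What the KKT penalty method computes when a convex polynomial follower has no multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

El-Sobky and Abo-Elnaga treat bilevel problems by a quadratic penalty on the follower's Karush–Kuhn–Tucker (KKT) conditions, with one squared product for each complementarity pair. Without a constraint qualification these conditions may have no solution. We ask what the penalty then computes, for a polynomial follower that is convex in its own variables.

We prove that, on a ball, the error in the follower's objective is at most a constant times the KKT residual, once the residual is below a threshold depending on the data and the leader's decision. No multiplier need exist, and the constant depends only on the degree, the dimensions and the radius.

Suppose also that the bilevel feasible set is nonempty and lies inside a ball on which the penalty is minimized almost globally. Then every limit whose leader's decision avoids a set of lower dimension solves the bilevel problem. At such limits, for a strongly convex follower and regular leader constraints that do not involve the follower's variables, the value error is $O(\rho^{-1/3})$, where $\rho$ is the penalty parameter. This exponent is sharp. False limits can occur on the exceptional set. We exclude them for jointly convex follower constraints, and describe them for strongly convex followers with constraints affine in their own variables.

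**Key Words:** Bilevel optimization; Penalty method; Constraint qualification; Error bound; Quantitative Sard theorem.

**MSC 2010:** 90C30, 90C31, 65K05, 14P10.

## 1 Introduction

In a bilevel problem, a leader chooses $x\in\mathbb R^{n_1}$ and a follower answers with a solution $y\in\mathbb R^n$ of a second optimization problem. We consider

$$\begin{array}{ll}\min_{x,y}& f_u(x,y)\\ \textit{subject to}& g_u(x,y)\le0,\\ & y\in S(x):=\operatorname{argmin}_y\{f(x,y): g(x,y)\le 0\},\end{array}\tag{1.1}$$

where $g=(g_1,\dots,g_m)$. Let $\varphi(x)$ be the follower's optimal value and $v_*$ the infimum in (1.1).

The usual single level reformulation replaces $y\in S(x)$ by the KKT conditions

$$r:=\nabla_yf+\nabla_yg\,\lambda=0,\qquad g\le0,\qquad\lambda\ge0,\qquad\lambda_jg_j=0,\quad j=1,\dots,m.\tag{1.2}$$

El-Sobky and Abo-Elnaga [9] collect the constraints of the reformulation in a vector $P$, and use a 0-1 matrix $Z$ to switch off the inequalities that hold strictly. They apply a trust-region method to

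$$\ell(x,y,\lambda;\rho)=f_u(x,y)+\frac\rho2\|ZP\|^2,\qquad \|ZP\|^2=\|(g_u)_+\|^2+\omega^2,\tag{1.3}$$

where

$$\omega(x,y,\lambda)^2=\|r\|^2+\|g_+\|^2+\|\lambda_-\|^2+\sum_{j=1}^m(\lambda_jg_j)^2 .\tag{1.4}$$

No constraint qualification is imposed on the follower in [9]. Without one, the reformulation can miss the solution of (1.1), as Dempe and Dutta [8] showed. Parra and Salas [13] meet the same difficulty in reformulations of pessimistic problems. However, (1.3) does not require (1.2) to hold exactly. The point $y$ may be slightly infeasible, and $\lambda$ may be as large as we like. This suggests our question: *if the follower has no multipliers, what does the penalty (1.3) compute, and how fast?*

For fixed $x$ the qualitative answer is known. The condition $\omega\to0$ is the complementary approximate KKT condition of Andreani, Martínez and Svaiter [1], which characterizes the solutions of a convex program. The quantitative results that we know are of two kinds.

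- Bounds with exponent $1$ or $1/2$ in a KKT residual, such as [10, 12], require an exact solution of the KKT or complementarity system.
- Bounds for convex quadratic or polynomial inequalities without Slater's condition, such as [6, 16], have exponents that can be exponentially small in the dimension.

In bilevel optimization, [4] shows that tiny violations of the follower's constraints can cause large errors. The paper [2] studies limiting stationarity with unbounded multipliers for a gap function reformulation.

We show that the products in (1.4) move the exponential loss from the exponent into the constant. For a convex polynomial follower, bounded $y$ and sufficiently small $\omega$, the objective error is $O(\omega)$. Under strong convexity, the error in $y$ is $O(\omega^{1/2})$. These are the exponents known for linearly constrained quadratic programs, and Theorem 3.2 obtains them with no multiplier at all. Both bounds fail if the products are replaced by $\min\{\lambda_j,-g_j\}$. Theorems 3.3–3.5 describe the limits of the penalty method.

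The main tool is Theorem 3.1. It extends Yomdin's estimate [17] for the near-critical values of a polynomial to KKT systems with arbitrarily degenerate polynomial constraints. Its proof borrows the idea of minimizing a residual on each level set, used for the gradient norm by D'Acunto and Kurdyka [7]. The additional difficulty is that the multipliers are unbounded.

Section 2 states the penalty algorithm, and Section 3 analyzes it. Section 4 works out four problems that show the limits of the results. Section 5 concludes.

Norms are Euclidean, $a_+=\max\{a,0\}$ and $a_-=\min\{a,0\}$ componentwise, and $\operatorname{meas}$ is Lebesgue measure on $\mathbb R$. A subscript $k$ denotes evaluation at the $k$th iterate.

## 2 Description of the Penalty Algorithm

### 2.1 How to choose the iterates

Our question concerns the penalty function, so we separate it from the inner solver. Fix $R\ge1$ and put

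$$v(\rho)=\inf\{\ell(x,y,\lambda;\rho):\ \|(x,y)\|\le R,\ \lambda\in\mathbb R^m\}.$$

The infimum is finite, but it need not be attained.

**Algorithm 2.1** *(Penalty algorithm with free multipliers)*

**Step 0.** Set $\rho_0=1$ and $k=0$.

**Step 1.** Find $(x_k,y_k,\lambda_k)$ with $\|(x_k,y_k)\|\le R$ and $\ell(x_k,y_k,\lambda_k;\rho_k)\le v(\rho_k)+1/\rho_k$.

**Step 2.** Set $\rho_{k+1}=2\rho_k$, increase $k$ by one, and return to Step 1.

Step 1 is a global minimization, and we do not claim that the trust-region iteration of [9] carries it out. The error bounds in Theorems 3.2 and 3.5 are pointwise, so they apply to the iterates of any method.

### 2.2 How to classify the limits

**Definition 2.1** *Let $\mathcal L$ be the set of points $(x,y)$ for which there are $(x_i,y_i)\to(x,y)$ and $\lambda_i\in\mathbb R^m$, possibly unbounded, with $\omega(x_i,y_i,\lambda_i)\to0$. A point $(x,y)\in\mathcal L$ with $y\notin S(x)$ is called a phantom.*

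Every point of $\mathcal L$ satisfies $g\le0$.

## 3 Convergence Analysis

### 3.1 Assumptions

**[$S_1$]** The functions $f,g_1,\dots,g_m$ are polynomials in $(x,y)$. They are convex in $y$ and have degree at most $D$ in $y$, where $D\ge1$.

**[$S_2$]** The functions $f_u$ and $g_u$ are continuously differentiable. The feasible set of (1.1) is nonempty and lies in the open ball $\|(x,y)\|<R$.

Some statements also use the next assumption.

**[$S_3$]** There is $\mu>0$ such that $f(x,\cdot)$ is strongly convex with modulus $\mu$ for every $x$. We then write $S(x)=\{y(x)\}$ whenever the follower is feasible.

We use the following standard facts [5].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- The boundary of a semialgebraic subset of $\mathbb R^p$ has dimension less than $p$.
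- A semialgebraic map on an open subset of $\mathbb R^p$ is $C^1$ outside a semialgebraic set of dimension less than $p$.

We also use Bézout's inequality [11]: for a complex variety defined by $N$ polynomials of degree at most $a$, the degrees of the irreducible components sum to at most $a^N$.

### 3.2 Important lemmas

**Lemma 3.1** *Assume $S_1$. Take $\mu$ from $S_3$ if that assumption holds, and $\mu=0$ otherwise. If $g_j(x,y+d)\le g_j(x,y)_+$ for all $j$, then for every $\lambda$, with $\omega=\omega(x,y,\lambda)$,*

$$f(x,y)+\frac\mu2\|d\|^2\le f(x,y+d)+\sqrt m\,\omega+\bigl(1+\|\nabla_yg(x,y)\|\bigr)\,\omega\|d\|.\tag{3.1}$$

**Proof.** Convexity of $f$ gives

$$f(x,y)+\frac\mu2\|d\|^2-f(x,y+d)\le-\nabla_yf^Td=-r^Td+\sum_j\lambda_j\nabla_yg_j^Td .$$

If $\lambda_j\ge0$, then $\lambda_j\nabla_yg_j^Td\le\lambda_j\bigl(g_j(x,y+d)-g_j(x,y)\bigr)\le|\lambda_jg_j(x,y)|$. These terms sum to at most $\sqrt m\,\omega$. The terms with $\lambda_j<0$ sum to at most $\|\nabla_yg\|\|\lambda_-\|\|d\|$. Since $\|r\|$ and $\|\lambda_-\|$ are at most $\omega$, (3.1) follows. ∎

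The next lemma is the characterization of [1]. We include its short proof.

**Lemma 3.2** *Assume $S_1$ and fix $x$. Then $y_*\in S(x)$ if and only if there are $y_i\to y_*$ and $\lambda_i$ with $\omega(x,y_i,\lambda_i)\to0$.*

**Proof.** If such sequences exist, then $y_*$ is feasible for the follower. For any feasible $y'$, apply (3.1) at $y_i$ with $d=y'-y_i$. In the limit, $f(x,y_*)\le f(x,y')$.

Conversely, let $y_*\in S(x)$, and let $y_i$ minimize the strongly convex function

$$f(x,y)+\|y-y_*\|^2+\frac i2\|g(x,y)_+\|^2 .$$

The minimum is at most $f(x,y_*)$. Hence $\{y_i\}$ is bounded, and each cluster point $\bar y$ is feasible with $f(x,\bar y)+\|\bar y-y_*\|^2\le f(x,y_*)$. Therefore $y_i\to y_*$ and $i\|g(x,y_i)_+\|^2\to0$. For $\lambda_i=i\,g(x,y_i)_+$ we have $r=-2(y_i-y_*)$, and all terms of (1.4) tend to zero. ∎

**Lemma 3.3** *Assume $S_1$–$S_2$. The iterates of Algorithm 2.1 satisfy $\|Z_kP_k\|=O(\rho_k^{-1/2})$. Every cluster point $z_*$ of $\{(x_k,y_k)\}$ lies in $\mathcal L$ and satisfies $g_u(z_*)\le0$. Moreover,*

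$$f_u(z_*)\le\sup_\rho v(\rho)\le f_u(z)\quad\text{for all } z\in\mathcal L\text{ with } g_u(z)\le0,\ \|z\|<R.\tag{3.2}$$

*In particular, $v(\rho)\le v_*$. If $z_*$ is not a phantom, then it solves (1.1) globally and $v(\rho)\to v_*$.*

**Proof.** Let $z$ be as in (3.2), and fix $\rho$. Along the sequence of Definition 2.1, $\ell$ tends to $f_u(z)$. Hence $v(\rho)\le f_u(z)$. By Lemma 3.2 this applies to every feasible point of (1.1), so $v(\rho)\le v_*$. Consequently

$$f_u(x_k,y_k)+\frac{\rho_k}2\|Z_kP_k\|^2\le v(\rho_k)+\frac1{\rho_k}\le v_*+\frac1{\rho_k}.\tag{3.3}$$

The function $f_u$ is bounded on the ball and $v$ is nondecreasing. The remaining assertions therefore follow from (3.3). ∎

The following lemma says that an algebraic function of bounded degree cannot grow exponentially for long, whatever its coefficients are.

**Lemma 3.4** *Let $p(t,u)$ be a nonzero real polynomial of degree at most $\delta$, and let $\tau>0$. Let $T$ be the set of $t_0\in\mathbb R$ near which there is a real analytic function $u(t)$ with*

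$$p(t,u(t))\equiv0,\qquad |u'(t_0)|>\tau|u(t_0)|>0 .$$

*Then $\operatorname{meas}T\le28\,\delta^5/\tau$.*

**Proof.** The set $T$ is open. After rescaling $t$, we may take $\tau=1$. Each function $u(t)$ annihilates one irreducible real factor of $p$, and the fifth powers of the degrees of the factors sum to at most $\delta^5$. So we may assume that $p=\sum_ip_i(t)u^i$ is irreducible. If $p$ does not involve $u$, or is a constant multiple of $u$, then $T$ is empty.

Otherwise $p$ divides neither $u$ nor $\partial_up$. It does not divide $\partial_tp\pm u\,\partial_up$ either. If it did, a nonzero local complex branch would satisfy $u'=\pm u$, and $e^{\pm t}$ would be algebraic. By Bézout's theorem, the curve $p=0$ meets the zero sets of these four polynomials in at most

$$\delta+\delta(\delta-1)+2\delta^2=3\delta^2$$

complex points.

Remove from $\mathbb R$ the $t$-coordinates of these points. Also remove the closed intervals of radius $4\delta$ around the real parts of all complex roots of the nonzero $p_i$. There are at most $\delta^2$ such roots. We have thus removed measure at most $8\delta^3$, and at most $5\delta^2$ open intervals remain.

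Let $I$ be a remaining interval that meets $T$. On $I$, the polynomial $p(t,\cdot)$ has constant degree and simple roots. Hence the branch $u(t)$ extends analytically to all of $I$. It does not vanish there, and $u'/u=-\partial_tp/(u\,\partial_up)$ never equals $\pm1$. So $u'/u$ has constant sign and modulus greater than $1$ on $I$.

On $I$ we also have $|p_i'/p_i|\le\delta/(4\delta)=1/4$ for each nonzero $p_i$. For two nonzero coefficients with $i\ne j$, put

$$L_{ij}(t)=\log\left|\frac{p_i(t)u(t)^i}{p_j(t)u(t)^j}\right| .$$

Its derivative has constant sign and modulus at least $1/2$. Therefore $|L_{ij}|\le\log\delta$ holds on a subset of $I$ of length at most $4\log\delta$.

At each $t\in I$ the terms $p_iu^i$ sum to zero, and there are at most $\delta+1$ of them. So the two of largest modulus satisfy $|L_{ij}(t)|\le\log\delta$. There are at most $\delta^2$ unordered pairs, whence $\operatorname{meas}I\le4\delta^2\log\delta\le4\delta^3$. Altogether,

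$$\operatorname{meas}T\le8\delta^3+20\delta^5\le28\delta^5 .\qquad∎$$

### 3.3 Error bounds when no multiplier is assumed

Put

$$N=n+m,\qquad\kappa=200\,N^2D^5(2D+1)^{5N}.$$

The next theorem needs no convexity, and its bound does not depend on the coefficients. For the follower, it therefore holds uniformly in $x$.

**Theorem 3.1** *Let $f,g_1,\dots,g_m$ be any real polynomials on $\mathbb R^n$ of degree at most $D$. For all $R\ge1$ and $\varepsilon>0$,*

$$\operatorname{meas}\Bigl\{f(y):\ \|y\|\le R,\ \ \|\nabla f+\nabla g\,\lambda\|^2+\sum_j(\lambda_jg_j)^2\le\varepsilon^2\text{ for some }\lambda\in\mathbb R^m\Bigr\}\le\kappa R\varepsilon .$$

**Proof.** Replace $f(y)$, $g(y)$ and $\lambda$ by $f(Ry)/(R\varepsilon)$, $g(Ry)$ and $\lambda/(R\varepsilon)$. Since $R\ge1$, this reduces the claim to $R=\varepsilon=1$. For $w=(y,\lambda)\in\mathbb R^N$, let

$$\Phi(w)=\|y\|^2+\|r\|^2+\sum_j(\lambda_jg_j)^2,$$

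and regard $f$ as a function of $w$. The set in the theorem lies in the increasing union of the sets

$$F_M=\{f(w):\Phi(w)\le2,\ \|w\|\le M\},\qquad M=1,2,\dots$$

It suffices to prove $\operatorname{meas}F_M\le\kappa$ for each $M$.

*i) Reduction to a curve.* Define $H:\mathbb R^{N+1}\to\mathbb R^N$ by

$$H(w,\nu)=w+2M^2\bigl(\nabla\Phi(w)-\nu\nabla f(w)\bigr).$$

By Sard's theorem, $H$ has a regular value $b$ with $\|b\|\le M$. Then $\Gamma=H^{-1}(b)$ is a real analytic manifold of dimension one, or is empty.

Let $t\in F_M$ be a regular value of $f$. The coercive function $\Phi(w)+\|w-b\|^2/(4M^2)$ attains its minimum on $\{f=t\}$, and this minimum is at most $3$. The Lagrange condition at a minimizer is $H(w,\nu)=b$. Thus $t$ is the value of $f$ at a point of $\Gamma$ where $\Phi\le3$.

*ii) The degree of the curve.* The components of $H$ have degree at most $2D+1$, and its Jacobian has rank $N$ on $\Gamma$. So $\Gamma$ lies in the union of the one-dimensional irreducible components of the complex variety $\{H=b\}$. Their degrees sum to at most $(2D+1)^N$.

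Let $u$ be one of the $N$ polynomials

$$y_1+2,\ \dots,\ y_n+2,\ g_1,\ \dots,\ g_m.\tag{3.4}$$

The map $(f,u)$ sends an irreducible curve of degree $a$ into a plane curve of degree at most $Da$. Indeed, either the image is a point, or a generic line pulls back to a hypersurface of degree at most $D$ that meets the curve in at most $Da$ points. Multiply the equations of these plane curves and take a nonzero real or imaginary part. This gives a nonzero real polynomial $p^{(u)}$ with

$$p^{(u)}(f,u)=0\ \text{ on }\Gamma,\qquad\deg p^{(u)}\le\delta:=D(2D+1)^N .$$

*iii) One of the functions (3.4) changes at an exponential rate.* Discard from $F_M$ the critical values of $f$ and of $f|_\Gamma$. Also discard the values of $f$ at the isolated zeros of the functions $g_j|_\Gamma$. The discarded set has measure zero.

Let $t_0$ be a remaining value, and take the point of $\Gamma$ found in i). Near this point, $t=f$ is an analytic parameter of $\Gamma$. Each $g_j$ is either nonzero at the point or identically zero near it on $\Gamma$. Differentiating $f(y(t))=t$ at $t_0$ and using $\Phi\le3$, we get

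$$1=r^Ty'-\sum_j\lambda_j\frac{dg_j}{dt}\le\sqrt3\sum_{i=1}^n|y_i'|+\sqrt3\sum_{j:\,g_j\neq0}\left|\frac1{g_j}\frac{dg_j}{dt}\right| .\tag{3.5}$$

The multipliers have disappeared from the right side, because only the products $\lambda_jg_j$ had to be bounded.

We have $0<y_i+2<4$ and $4\sqrt3<7$. Hence (3.5) shows that some $u$ in (3.4) satisfies $|u'(t_0)|>|u(t_0)|/(7N)>0$. Applying Lemma 3.4 to the $N$ polynomials $p^{(u)}$ gives

$$\operatorname{meas}F_M\le N\cdot28\delta^5\cdot7N\le\kappa .\qquad∎$$

For a convex follower, this estimate of measure becomes an error bound.

**Theorem 3.2** *Assume $S_1$ and let $R\ge1$. There is a semialgebraic function $\varepsilon_0:\mathbb R^{n_1}\to(0,1]$ with the following property. If $\|y\|\le R$ and $\omega=\omega(x,y,\lambda)<\varepsilon_0(x)$, then $S(x)\neq\emptyset$ and*

$$|f(x,y)-\varphi(x)|\le\kappa R\,\omega .\tag{3.6}$$

*If $S_3$ also holds, $\varepsilon_0$ can be chosen so that, in addition,*

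$$\|y-y(x)\|^2\le\frac{8\kappa R}{\mu}\,\omega .\tag{3.7}$$

**Proof.** Fix $x$ and let

$$K_\varepsilon=\{y:\|y\|\le R,\ \omega(x,y,\lambda)\le\varepsilon\text{ for some }\lambda\}.$$

If $K_\varepsilon$ is empty for some $\varepsilon>0$, there is nothing to prove below this level. Otherwise, compactness and Lemma 3.2 show that $S(x)\ne\emptyset$ and that

$$e(\varepsilon):=\sup_{y\in K_\varepsilon}|f(x,y)-\varphi(x)|\to0\quad\text{as }\varepsilon\downarrow0 .$$

The function $e$ is semialgebraic, so it is continuous on some interval $(0,\varepsilon_1)$.

Let $0<\varepsilon<\varepsilon_1$. By Theorem 3.1, the set $E=\{|f(x,y)-\varphi(x)|:y\in K_\varepsilon\}$ has measure at most $\kappa R\varepsilon$. It is a finite union of points and intervals, so its closure has the same measure.

The sets $K_\varepsilon$ increase with $\varepsilon$. Hence the closure of $E$ contains $e(\varepsilon')$ for all $0<\varepsilon'\le\varepsilon$. By the intermediate value theorem it contains $(0,e(\varepsilon)]$. Therefore $e(\varepsilon)\le\kappa R\varepsilon$. Letting $\varepsilon\downarrow\omega$ proves (3.6) for $\omega<\varepsilon_1$.

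Now assume $S_3$, and put $G=1+\max_{\|y\|\le R}\|\nabla_yg(x,y)\|$. Inequalities (3.1), with $d=y(x)-y$, and (3.6) give

$$\frac\mu2\|d\|^2\le(\kappa R+\sqrt m)\,\omega+G\omega\|d\|\le(\kappa R+\sqrt m)\,\omega+\frac\mu4\|d\|^2+\frac{G^2\omega^2}\mu .$$

Since $\sqrt m+1\le\kappa R$, this proves (3.7) when also $\omega\le\mu/G^2$.

Finally, let $\varepsilon_0(x)$ be the supremum of those $\varepsilon\in(0,1]$ for which the asserted conclusions hold whenever $\|y\|\le R$ and $\omega<\varepsilon$. We have shown that it is positive. It is defined by a first-order formula, so it is semialgebraic. ∎

Thus the coefficients affect (3.6) only through the threshold $\varepsilon_0(x)$.

Smoothness cannot replace the polynomial assumption. Take $f=\frac12(y-1)^2$ and a smooth convex constraint function equal to $e^{-1/y^2}$ near its zero $y=0$. For $y\downarrow0$, choose $\lambda$ so that $r=0$. Then $\omega\sim y^3/2$, while $\varphi-f\sim y$.

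### 3.4 Convergence when the limit is not exceptional

By the facts listed in Section 3.1, there is a closed semialgebraic set $\Sigma\subset\mathbb R^{n_1}$ of dimension less than $n_1$ such that:

- $\Sigma$ contains the boundary of $\operatorname{dom}S=\{x:S(x)\ne\emptyset\}$;
- $\varepsilon_0$ is continuous outside $\Sigma$;
- $\varphi$, and under $S_3$ also $y(\cdot)$, is $C^1$ on the open set $\operatorname{dom}S\setminus\Sigma$.

We call $\Sigma$ the *exceptional set*. It depends only on the follower and on $R$. Points outside $\Sigma$ need not satisfy any constraint qualification. In Problem 1 below, $\Sigma$ is empty although (1.2) has no solution for any $x$.

**Theorem 3.3** *Assume $S_1$–$S_2$. Suppose that, along a subsequence of Algorithm 2.1, $(x_k,y_k)\to(x_*,y_*)$ with $x_*\notin\Sigma$.*

*1) The point $(x_*,y_*)$ solves (1.1) globally, and $|f(x_k,y_k)-\varphi(x_k)|=O(\rho_k^{-1/2})$ along the subsequence.*

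*2) Suppose also that $S_3$ holds, that $g_u$ does not depend on $y$, and that $g_u\le 0$ satisfies the Mangasarian–Fromovitz condition at $x_*$. Then, along the subsequence,*

$$0\le v_*-v(\rho_k)=O(\rho_k^{-1/3}),\qquad\|y_k-y(x_k)\|=O(\rho_k^{-1/3}).$$

**Proof.** Put $a_k=\|Z_kP_k\|$. By Lemma 3.3, $\omega_k\le a_k=O(\rho_k^{-1/2})$. Also $\varepsilon_0(x_k)\to\varepsilon_0(x_*)>0$. So Theorem 3.2 applies for large $k$ and gives the estimate in 1).

It also gives $x_k\in\operatorname{dom}S$. Since $x_*\notin\Sigma$, the point $x_*$ is interior to $\operatorname{dom}S$ and $\varphi$ is continuous there. Hence $f(x_*,y_*)=\varphi(x_*)$. Together with $g(x_*,y_*)\le0$, this shows $y_*\in S(x_*)$. Lemma 3.3 completes the proof of 1).

For 2), Robinson's theorem [14] states that the Mangasarian–Fromovitz condition implies $\operatorname{dist}(x,\{g_u\le0\})=O(\|g_u(x)_+\|)$ near $x_*$. So there are points $\hat x_k$ with $g_u(\hat x_k)\le0$ and $\|\hat x_k-x_k\|=O(a_k)$.

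For large $k$, the point $(\hat x_k,y(\hat x_k))$ is feasible for (1.1). By (3.7) and the smoothness of $y(\cdot)$ near $x_*$, its distance from $(x_k,y_k)$ is $O(a_k^{1/2})$. Thus $f_u(x_k,y_k)\ge v_*-Ca_k^{1/2}$ for some constant $C$. Now (3.3) gives

$$v_*-Ca_k^{1/2}+\frac{\rho_k}2a_k^2\le v(\rho_k)+\frac1{\rho_k}\le v_*+\frac1{\rho_k}.$$

Comparing the outer terms gives $a_k=O(\rho_k^{-2/3})$. The first inequality then bounds $v_*-v(\rho_k)$, and (3.7) bounds $\|y_k-y(x_k)\|$. ∎

### 3.5 Convergence when the limit may be exceptional

Near $\Sigma$, the threshold $\varepsilon_0$ may tend to zero. We first give a class of followers for which this does not affect the limits. The argument adapts the treatment of weakly analytic convex constraints in [3].

**Theorem 3.4** *Assume $S_1$. Suppose that each $g_j$ is the sum of a polynomial convex in $(x,y)$ and a polynomial in $x$ alone. Then there are no phantoms. If $S_2$ also holds, every cluster point of the sequence $\{(x_k,y_k)\}$ of Algorithm 2.1 solves (1.1) globally.*

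**Proof.** Let $(x_*,y_*)\in\mathcal L$, with sequences $(x_i,y_i,\lambda_i)$ as in Definition 2.1. Put $Y=\{y:g(x_*,y)\le0\}$. Let $J_0$ consist of the indices $j$ for which $g_j(x_*,\cdot)$ vanishes on all of $Y$. By convexity, the points $y'\in Y$ with $g_j(x_*,y')<0$ for all $j\notin J_0$ are dense in $Y$. Take one, and put $d=y'-y_*$.

If $j\notin J_0$, then $g_j(x_i,y_i+d)<0$ for large $i$.

If $j\in J_0$, the polynomial $t\mapsto g_j(x_*,y_*+td)$ vanishes on $[0,1]$, hence on $\mathbb R$. A finite convex function that is constant on a line is constant on each parallel line [15, Section 8]. Applied to the jointly convex part of $g_j$, this gives $g_j(x_i,y_i+d)=g_j(x_i,y_i)$.

So Lemma 3.1 applies at $(x_i,y_i)$, and in the limit $f(x_*,y_*)\le f(x_*,y')$. By density, $y_*\in S(x_*)$. The last assertion follows from Lemma 3.3. ∎

Theorem 3.4 does not cover constraints such as $xy_1\le10$ in Problem 2 of [9], where the leader controls a coefficient. For such constraints, and a strongly convex objective, we can determine $\mathcal L$ exactly. Under $S_3$, for $J\subset\{1,\dots,m\}$, let $y_J(x)$ minimize $f(x,\cdot)$ subject only to $g_j\le0$, $j\in J$. It is defined whenever these constraints are consistent.

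**Theorem 3.5** *Assume $S_1$ and $S_3$, and let $g(x,y)=A(x)y-b(x)$.*

*1) Given $x$, $y$, $\lambda\ge0$ and $L\ge\mu$, put*

$$\Delta=\Bigl(\|r\|^2+2L\sum_j\lambda_j|g_j|\Bigr)^{1/2}.$$

*If $\nabla_yf(x,\cdot)$ is $L$-Lipschitz on the closed ball of radius $\Delta/L$ around $y$, then $\|y-y_J(x)\|\le3\Delta/\mu$ for some $J$.*

*2) We have*

$$\mathcal L=\{g\le0\}\cap\bigcup_J\operatorname{cl}\,(\operatorname{graph}y_J).$$

No condition number of $A(x)$ enters 1). Part 2) says that the penalty lets the follower ignore any of its constraints, provided that they hold in the limit.

**Proof.** We suppress $x$, evaluate $g$ and $\nabla f$ at $y$ unless stated otherwise, and denote the rows of $A$ by $A_j$. The quadratic function

$$\|\nabla f+A^T\theta\|^2+2L\sum_j\theta_j|g_j|$$

is bounded below on the orthant $\theta\ge0$, so it has a minimizer $\theta$ there. Put

$$q=\nabla f+A^T\theta,\qquad\eta=\sum_j\theta_j|g_j|,\qquad J=\{j:\theta_j>0\}.$$

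Comparison with $\lambda$ gives $\|q\|^2+2L\eta\le\Delta^2$.

Stationarity in $\theta_j$ gives $A_jq=-L|g_j|$ for $j\in J$. Hence $y+q/L$ satisfies the constraints in $J$, so $y_J$ exists. It also follows that $\nabla f^Tq=\|q\|^2+L\eta$. Therefore

$$f(y_J)\le f(y+q/L)\le f(y)+\eta+\frac{3\|q\|^2}{2L}.$$

Let $s=\|y_J-y\|$. Strong convexity gives

$$f(y_J)\ge f(y)+q^T(y_J-y)-\sum_{j\in J}\theta_j\bigl(g_j(y_J)-g_j(y)\bigr)+\frac\mu2s^2\ge f(y)-\|q\|s-\eta+\frac\mu2s^2 .$$

Combining the two estimates and using $L\ge\mu$, we obtain $\frac\mu2s^2\le\Delta s+\frac{3\Delta^2}{2\mu}$. This is $(\mu s-3\Delta)(\mu s+\Delta)\le0$, which proves 1).

For 2), take a point of $\mathcal L$ with its sequences. Replacing $\lambda_i$ by $(\lambda_i)_+$ keeps $\omega\to0$, because $A(x_i)$ is bounded. Choose $L\ge\mu$ valid on a neighborhood of the point. Then $\Delta\to0$. By 1), along a subsequence with a fixed $J$, we have $y_i-y_J(x_i)\to0$. This proves one inclusion.

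Conversely, suppose that $(x_i,y_J(x_i))$ tends to a point where $g\le0$. The constraints in $J$ are affine in $y$, so $y_J(x_i)$ has KKT multipliers for them. Extend these multipliers by zero. Then $\omega=\|g(x_i,y_J(x_i))_+\|\to0$. ∎

## 4 Application

In the following problems the leader's constraint is $-1\le x\le1$, the degree $D\ge2$ is even, and Algorithm 2.1 uses $R=3$. Assumptions $S_1$–$S_3$ hold in each problem. All results are obtained analytically.

**Problem 1** (no multiplier for any $x$).

$$\begin{array}{ll}\min& f_u=x^2-y_n\\ \quad\min_y& f=\frac12\sum_{i<n}y_i^2+\frac12(y_n-1)^2\\ \quad\textit{subject to}& y_1^D\le0,\qquad y_i^D-y_{i-1}\le0,\quad i=2,\dots,n.\end{array}$$

Chains of this kind are the standard examples of bad Hölder exponents; see [6, 16]. The follower's only feasible point is $y=0$. There the last component of $r$ equals $-1$ for every $\lambda$, so (1.2) has no solution. The follower does not depend on $x$, and we may take $\Sigma=\emptyset$. By Theorem 3.3, $(x_k,y_k)$ tends to the solution $(0,0)$ and $v_*-v(\rho_k)=O(\rho_k^{-1/3})$.

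Consider the curve $x=0$, $y_i=t^{D^{n-i}}$, with $t\downarrow0$. On it, $g_1=t^{D^n}$ and $g_2=\dots=g_n=0$. The equation $r=0$ has the solution

$$\lambda_n=\frac{1-t}{Dt^{D-1}},\qquad\lambda_i=\frac{\lambda_{i+1}-y_i}{Dy_i^{D-1}}\quad(i<n),$$

which is positive for small $t$. Since $r=0$, we have $df/dt=-\lambda_1\,dg_1/dt=-D^n\lambda_1g_1/t$. Also $df/dt\to-1$. Hence

$$\omega\sim\lambda_1g_1\sim t/D^n,\qquad\varphi-f\sim t .$$

Taking $R=1$ in Theorems 3.1 and 3.2, we see that $\kappa$ cannot be replaced by a number smaller than $D^n$. So for $m=n$ and even $D$, the best constant is $D^{\Theta(n)}$.

Now replace the products in (1.4) by $\min\{\lambda_j,-g_j\}$. On the same curve, the new residual is $\sqrt2\,t^{D^n}$ and the penalty function is $-t+\rho t^{2D^n}$. The choice $t=(2\rho)^{-1/(2D^n-1)}$ shows that the value error is at least

$$\tfrac12(2\rho)^{-1/(2D^n-1)}$$

for large $\rho$. The same lower bound holds if $\omega^2$ is replaced by the value function residual $\|g_+\|^2+(f-\varphi)_+^2$, because $f<\varphi$ on the curve. With five convex quadratic constraints, the exponent for these two penalties is at most $1/63$. For (1.3) it is at least $1/3$.

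**Problem 2** (the exponents are sharp).

$$\min\ x^2-y,\qquad y\in\operatorname{argmin}\{\tfrac12y^2:-y\le0\}.$$

Again $\Sigma=\emptyset$ and $v_*=0$. At $(x,y,\lambda)=(0,t,t)$ with $t>0$, we have $\omega=t^2$, $f-\varphi=t^2/2$ and $|y-y(x)|=t$. Thus the powers of $\omega$ in (3.6) and (3.7) cannot be increased. The choice $t=\rho^{-1/3}$ gives $v_*-v(\rho)\ge\frac12\rho^{-1/3}$.

**Problem 3** (slow convergence at an exceptional point).

$$\min\ x^2-y,\qquad y\in\operatorname{argmin}\{\tfrac12(y-x)^2:y^D\le0\}.$$

By Theorem 3.4, $(x_k,y_k)$ tends to the solution $(0,0)$. At $(x,y,\lambda)=(t,t,0)$ we have $\omega=t^D$. The choice $t=\rho^{-1/(2D-1)}$ gives $v_*-v(\rho)\ge\frac14\rho^{-1/(2D-1)}$ for large $\rho$. For $D\ge4$, this shows that the rate in Theorem 3.3 needs the hypothesis $x_*\notin\Sigma$.

**Problem 4** (convergence to a phantom).

$$\begin{array}{ll}\min& f_u=(x-\frac12)^2+(y-1)^2\\ \quad\min_y& f=\frac12y^2\\ \quad\textit{subject to}& x^2(1-y)\le0,\qquad x^2(2-y)\le0 .\end{array}$$

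Here $y(x)=2$ for $x\ne0$, and $y(0)=0$. The unique solution is $(\frac12,2)$, with $v_*=1$. Multipliers exist for every $x$, so the KKT reformulation has the correct optimal value. Theorem 3.5 gives

$$\mathcal L=(\mathbb R\times\{2\})\cup\{(0,0),(0,1)\}.$$

We have $f_u(0,1)=\frac14$, and $f_u\ge1$ at all other points of $\mathcal L$. By (3.2), $(x_k,y_k)\to(0,1)$ and $v(\rho)\to\frac14$. This limit is at distance $1$ from the feasible set of (1.1).

The follower's first constraint is redundant for every $x$. If it is deleted, the point $(0,1)$ leaves $\mathcal L$, and the algorithm converges to $(\frac12,2)$.

| Problem | Multiplier at the solution | Limit of $(x_k,y_k)$ | $v_*-v(\rho_k)$ |
|---|---|---|---|
| 1 | none | the solution | $O(\rho_k^{-1/3})$ |
| 2 | exists | the solution | $\Theta(\rho_k^{-1/3})$ |
| 3 | exists | the solution | $\Omega(\rho_k^{-1/(2D-1)})$ |
| 4 | exists | a phantom | tends to $3/4$ |

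Table 1: Behavior of Algorithm 2.1 on Problems 1–4.

## 5 Conclusions

The penalty (1.3) can solve a bilevel problem whose KKT reformulation is infeasible, and it can fail on one whose reformulation is exact. For convex polynomial followers, under $S_2$ and almost global minimization, failure is confined to a lower-dimensional set of leader's decisions. It does not occur when the follower's constraints are jointly convex.

The complementarity products give error bounds whose exponents do not depend on the degree, the dimension or the existence of multipliers. These bounds are asymptotic. Their constant is necessarily exponential in the dimension, and we have not estimated the threshold $\varepsilon_0(x)$. We also leave open when a local trust-region iteration drives $\omega$ to zero in the absence of multipliers.
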